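# On the Shortest Window for Multivariable Extremum Seeking Control using Fast Fourier Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how short the window of FFT-based extremum seeking can be when the $n$ sinusoidal dither frequencies are chosen optimally. We consider a static map and a constant nominal input, and ask that each dither bin return the gradient estimate of an infinite, resonance-free window. For separable polynomial costs of fixed degree $d$, the shortest window has $(c_d+o(1))n$ samples, where $c_d\sim\sqrt{8\pi\ln\ln d}$. The constant is unchanged for coupled costs, provided that each local cost involves boundedly many inputs and each input enters $o(\ln n)$ local costs. For $d\ge3$, order $\ln n$ is the exact threshold up to which all such networks admit a window of length $O(n)$. For separable costs we also obtain sharp asymptotics for fixed-radix windows and, in a stated range of tolerances, for maps with bounded Hessian. Removing all cross-talk for arbitrary separable costs takes $n^{(1+o(1))\log_2\ln n}$ samples.

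## 1 Introduction

Multivariable extremum seeking recovers $n$ partial derivatives from one cost measurement by giving each input its own perturbation frequency. In the scheme of Krishnamoorthy [1], the cost is a sum of local costs, and each derivative is read from one bin of an $N$-point discrete Fourier transform (DFT). The window acts as a delay, and the gain bound in [1] is proportional to $1/N$. For given frequencies, [1, Theorem 1] avoids leakage by taking $N$ to be a common multiple of the dither periods. We ask how small $N$ can be when the frequencies are also ours to choose.

The obstacle is that a nonlinear map generates harmonics and intermodulation products, and sampling can fold these onto the dither bins. This happens even without leakage. For instance, both case studies of [1] use bins 39 and 11 with $N=128$. Since $3\cdot39+11=128$, the third harmonic of one subsystem is read as a gradient of another.

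Frequency sets that avoid such interference have a long history in radio engineering [2], sensitivity analysis [3] and system identification [4], where it is common to excite only odd bins. Keeping the first $d$ harmonics from folding back into the dither band requires $N>(d+1)n$. The theory of rank-1 lattices does allow folding. The general construction of Kuo et al. [5, Lemma 4], applied to the conditions below, gives $N=O(dn^2)$ for separable costs. To our knowledge, the shortest window has not been determined.

The idea used here is that unwanted spectral lines may collide with one another at no cost, so they should be crowded together. For harmonics, this leads to the quotient-free sets of Khovanova and Konyagin [6]. We evaluate the relevant density by proving a bounded-ratio analogue of the theorem of Behrend [7] and Erdős, Sárközy and Szemerédi [8] on primitive sets. For intermodulation, we show that all the products of a sparse network can be steered into an arbitrarily small fraction of the spectrum.

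The main contribution is the resulting window length, with its sharp constant, for separable and sparsely coupled polynomial costs (Theorems 1 and 3). For separable costs, Theorem 2 replaces the degree bound by a Hessian bound, Theorem 4 gives the price of a fixed FFT radix, and Theorem 5 gives the price of complete decoupling. We then revisit the wind farm dithers of [1].

## 2 Gradient estimation using Fast Fourier Transform (FFT)

**Assumption 1 (Network).** The plant is a static map
$$J(\mathbf u)=\sum_{I\in\mathcal E}\xi_I\big((u_i)_{i\in I}\big),$$
where $\mathcal E$ is a known family of subsets of $\{1,\dots,n\}$ containing all singletons. Each member has at most $r$ elements, and each index belongs to at most $\Delta$ members other than its singleton.

The separable setting of [1] is $\Delta=0$.

**Assumption 2 (Dither).** A *design* consists of integers $N$ and $l_1,\dots,l_n$ with $0<l_i<N/2$. At sample $t$, input $i$ equals $u_i+a_i\sin(2\pi l_it/N)$, where $a_i>0$. The nominal input $\mathbf u$ is constant over the window.

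Let $J(t)$ be the measured cost and $j=\sqrt{-1}$. The normalized dither bin is
$$\hat g_i=\frac{2j}{a_iN}\sum_{t=0}^{N-1}J(t)e^{-2\pi jl_it/N}.$$
The estimate in [1] is formed from the amplitude and phase of this bin. Subtracting the window mean does not affect it.

Let $C_{\mathbf k}$, $\mathbf k\in\mathbb Z^n$, be the Fourier coefficients of $\boldsymbol\theta\mapsto J\big((u_v+a_v\sin\theta_v)_v\big)$. When they are absolutely summable,
$$\hat g_i=\frac{2j}{a_i}\sum_{\mathbf k\cdot\mathbf l\equiv l_i\ (\mathrm{mod}\ N)}C_{\mathbf k}.\tag{1}$$
The wanted term is that of the unit vector $\mathbf e_i$. With $\boldsymbol\theta$ uniformly distributed, integration by parts gives
$$g_i:=\frac{2j}{a_i}C_{\mathbf e_i}=\mathbb E\Big[2\cos^2\theta_i\;\frac{\partial J}{\partial u_i}\big((u_v+a_v\sin\theta_v)_v\big)\Big].\tag{2}$$
Thus $g_i$ is the partial derivative averaged over the dither range. It is what an infinite window returns when the frequencies and $2\pi$ are rationally independent.

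For $d\ge2$, we call a design *exact to degree $d$* if $\hat g_i=g_i$ for all $i$ and $\mathbf u$ whenever the local costs are polynomials of total degree at most $d$. Let $N_d(\mathcal E)$ be the shortest window of such a design. We write $N_d(n)$ in the separable case.

Let $\mathcal K$ be the set of $\mathbf k\in\mathbb Z^n$ with $\|\mathbf k\|_1\le d$ whose support lies in a member of $\mathcal E$. Call $S\subset\mathbb Z_N$ *$d$-free* if $\kappa S\cap S=\emptyset$ for $2\le\kappa\le d$.

**Lemma 1 (Collision conditions).**

(a) A design is exact to degree $d$ if
$$\mathbf k\cdot\mathbf l\not\equiv l_i\pmod N\qquad\text{for all }i\text{ and all }\mathbf k\in\mathcal K\setminus\{\mathbf e_i\}.\tag{3}$$

(b) If it is exact to degree $d$, then $S=\{\pm l_1,\dots,\pm l_n\}\subset\mathbb Z_N$ has $2n$ elements and is $d$-free. For separable costs the converse holds.

(c) If it is exact to degree $d\ge3$, and $i\ne v$ lie in a common member of $\mathcal E$, then $2l_i-l_v\not\equiv l_w$ for every $w$.

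*Proof.* The coefficients $C_{\mathbf k}$ vanish outside $\mathcal K$, so (a) follows from (1).

Let $z_v$ be the deviation of input $v$ from $u_v$, divided by $a_v$. Let $T_\kappa$ be the Chebyshev polynomial of degree $\kappa\ge1$. Along the dither, $T_\kappa(z_v)=\cos\kappa(\theta_v-\pi/2)$. Since $2l_i\not\equiv0$, at most one of $\pm\kappa l_v$ is congruent to $l_i$. Hence, for $J=T_\kappa(z_v)$,
$$\kappa l_v\equiv\pm l_i,\quad(\kappa,v)\ne(1,i)\quad\Longrightarrow\quad g_i=0,\quad|\hat g_i|=1/a_i.\tag{4}$$
This proves the necessity in (b). The converse is a case of (a).

For (c), take $J=2T_2(z_i)z_v$, which equals $\sin(2\theta_i-\theta_v)-\sin(2\theta_i+\theta_v)$ along the dither. Here $g_w=0$. If $2l_i-l_v\equiv l_w$, the first term contributes to $\hat g_w$. The second can cancel it only if $2l_i+l_v\equiv l_w$, which would force $2l_v\equiv0$. ∎

**Remark 1.** Condition (3) implies $2l_i\not\equiv0$ and is unchanged when any $l_i$ is negated. Any residues satisfying it can therefore be folded into $(0,N/2)$.

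We now construct $d$-free sets. A positive integer is *$d$-smooth* if it has no prime factor above $d$. With $p$ ranging over primes,
$$\mu(m)=\frac1m\prod_{p\le d}\Big(1-\frac1p\Big)$$
is a probability distribution on these integers. Call a set $B$ of $d$-smooth integers *admissible* if no ratio of two of its elements lies in $\{2,\dots,d\}$. Define
$$\delta_d=\sup_{B\text{ admissible}}\mu(B),\qquad c_d=\frac2{\delta_d}.$$
The supremum may be restricted to finite sets. By [6, Lemmas 15 and 17], $\delta_d$ is the largest natural density of a set of positive integers with no ratio in $\{2,\dots,d\}$. By [6, Theorem 5], $\delta_2=2/3$ and $\delta_3=7/12$. Thus $c_2=3$ and $c_3=24/7$.

For a finite nonempty admissible $B$, put
$$Q=2\operatorname{lcm}(B)\prod_{p\le d}p,\qquad S_B=\{x\in\mathbb Z_Q:\gcd(x,Q)\in B\},\qquad h=\tfrac12Q\mu(B).\tag{5}$$
Residues were selected in a similar way to construct product-free sets in [9].

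For $m\in B$, the prime factors of $Q/m$ are exactly the primes up to $d$, and $4\mid Q/m$. Hence $\varphi(Q/m)=Q\mu(m)$ residues have $\gcd(x,Q)=m$, and none of them satisfies $x=-x$. So $S_B$ consists of $h$ pairs $\pm x$. Moreover, every prime $p\le d$ has a larger exponent in $Q$ than in any element of $B$. For $\kappa\ge1$ this gives
$$x,\kappa x\in S_B\quad\Longrightarrow\quad\frac{\gcd(\kappa x,Q)}{\gcd(x,Q)}\text{ is the largest $d$-smooth divisor of }\kappa.\tag{6}$$
Consequently $S_B$ is $d$-free, and so is its preimage in any $\mathbb Z_{QL}$. By Lemma 1(b), the following algorithm produces an exact design.

**Algorithm 1: Dither design for separable costs**

*Require:* $n$, $d$ and a finite nonempty admissible set $B$.

1. Compute $Q$ and $h$ from (5).
2. Choose an integer $L\ge n/h$ and set $N=QL$.
3. Choose $n$ distinct bins $l_i\in(0,N/2)$ with $\gcd(l_i,Q)\in B$.

*Ensure:* a design exact to degree $d$.

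## 3 Window Length Analysis

Let $\Omega(m)$ count prime factors with multiplicity, and put $\lambda(y)=\sum_{p\le y}1/p$. We use the prime number theorem and Mertens' estimates [10], namely $\lambda(y)=\ln\ln y+O(1)$ and $\prod_{p\le y}(1-1/p)\sim\mathrm{const}/\ln y$. For $d\ge3$ define the finite admissible set
$$B_d=\{m:\ m\text{ is $y$-smooth},\ \Omega(m)=\lfloor\lambda(y)\rfloor\},\qquad y=d/\ln d.$$

**Lemma 2 (Density of usable bins).** As $d\to\infty$,
$$\delta_d\sim\mu(B_d)\sim(2\pi\ln\ln d)^{-1/2}.$$
The modulus associated with $B_d$ in (5) satisfies $\ln Q\sim d$.

*Proof.* We use a random divisibility chain, a device that descends from Lubell's proof of Sperner's theorem and is developed for primitive sets in [11]. Under $\mu$, the prime exponents are independent. The exponent of $p$ has generating function
$$\frac{1-1/p}{1-z/p}=\exp\sum_{s\ge1}\frac{z^s-1}{sp^s}.$$
It can therefore be written as $\sum_ssZ_{p,s}$, with independent Poisson variables $Z_{p,s}$ of mean $1/(sp^s)$.

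Fix $2\le y\le d$ and separate the variables $Z_{p,1}$ with $p\le y$. This shows that $\mu$ is the law of
$$m'p_1p_2\cdots p_Z.$$
Here $Z$ is Poisson with mean $\lambda=\lambda(y)$, each $p_s$ equals the prime $p\le y$ with probability $1/(p\lambda)$, and $m',Z,p_1,p_2,\dots$ are independent.

For the upper bound, take $M=\lceil2\ln\ln d\rceil$ and $y=d^{1/M}$, so that $\lambda\sim\ln\ln d$. Condition on $m'$ and all the $p_s$. Among the numbers $m'p_1\cdots p_z$ with $0\le z\le M$, the ratio of a later one to an earlier one lies in $\{2,\dots,d\}$. An admissible $B$ contains at most one of them. Stirling's formula and Chebyshev's inequality give
$$\mu(B)\le\max_z\mathbb P(Z=z)+\mathbb P(Z>M)=\frac{1+o(1)}{\sqrt{2\pi\lambda}}+O(1/\lambda).$$

For the lower bound, take $y=d/\ln d$, so that again $\lambda\sim\ln\ln d$. The variable $W=\sum_{p\le y}\sum_{s\ge2}sZ_{p,s}$ is independent of $Z$ and has mean at most 1. We have
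$$\mu(B_d)=\mathbb P(Z+W=\lfloor\lambda\rfloor)\prod_{y<p\le d}(1-1/p).$$
The product tends to 1, and $W\le\lambda^{1/4}$ with probability tending to 1. Uniformly for integers $0\le w\le\lambda^{1/4}$, Stirling's formula gives $\mathbb P(Z=\lfloor\lambda\rfloor-w)\sim(2\pi\lambda)^{-1/2}$. This proves the matching lower bound.

Finally, $\ln\operatorname{lcm}(B_d)=O(\lambda y)=o(d)$, whereas $\sum_{p\le d}\ln p\sim d$. ∎

**Theorem 1 (Shortest window for separable costs).** For all $n$ and $d\ge2$, we have $N_d(n)\ge c_dn$. For fixed $d$, we have $N_d(n)/n\to c_d$ as $n\to\infty$. Moreover, $c_d\sim\sqrt{8\pi\ln\ln d}$, and
$$N_d(n)\sim n\sqrt{8\pi\ln\ln d}$$
whenever $d\to\infty$ with $d\le\frac12\ln n$.

*Proof.* Take $S$ as in Lemma 1(b). The positive integers with residue in $S$ have density $2n/N$ and no ratio in $\{2,\dots,d\}$. Thus $2n/N\le\delta_d$.

Conversely, Algorithm 1 with $L=\lceil n/h\rceil$ gives
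$$N_d(n)\le 2n/\mu(B)+Q.$$
For fixed $d$, let $n\to\infty$ and then $\mu(B)\to\delta_d$. For growing $d$, take $B=B_d$ and apply Lemma 2, noting that $Q\le n^{1/2+o(1)}$. ∎

The same design handles nonpolynomial costs under a Hessian bound of the kind used in [1]. Let all amplitudes equal $a$, and let $H>0$. Denote by $N^\varepsilon(n)$ the shortest window of a design such that
$$|\hat g_i-g_i|\le\varepsilon Ha\tag{7}$$
for all $i$, all $\mathbf u$, and all separable $C^2$ costs whose local costs satisfy $|\xi_v''|\le H$.

**Theorem 2 (Bounded Hessian).** If $\varepsilon\to0$ and $n\to\infty$ with $\varepsilon\ge5/\ln n$, then
$$N^\varepsilon(n)\sim n\sqrt{8\pi\ln\ln(1/\varepsilon)}.$$

*Proof.* Put $d=\lceil2/\varepsilon\rceil$, so that eventually $3\le d\le\frac12\ln n$. Run Algorithm 1 with $B_d$, choosing $L$ to be the least 3-smooth integer not below $n/h$. Since $\ln3/\ln2$ is irrational, ratios of consecutive 3-smooth integers tend to 1. As $n/h\to\infty$, we get $L\sim n/h$. By Lemma 2, $N$ has the stated size. It is also $d$-smooth.

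To verify (7), let $f(\theta)=\xi_v(u_v+a\sin\theta)-a\xi_v'(u_v)\sin\theta$. Then
$$f''=a^2\cos^2\theta\;\xi_v''(u_v+a\sin\theta)-a\sin\theta\,\big[\xi_v'(u_v+a\sin\theta)-\xi_v'(u_v)\big].$$
Hence $|f''|\le Ha^2$, and $|C_{\pm\kappa\mathbf e_v}|\le Ha^2/\kappa^2$ for $\kappa\ge2$.

Suppose $\pm\kappa l_v\equiv l_i$ with $\kappa\ge1$. No element of $B_d$ properly divides another, so (6) shows that $\kappa$ has no prime factor up to $d$. Thus $\kappa$ is invertible modulo $N$, and it determines both $v$ and the sign. The value $\kappa=1$ gives the wanted term in (1), and all other values exceed $d$. Therefore
$$|\hat g_i-g_i|\le2Ha\sum_{\kappa>1,\ \gcd(\kappa,N)=1}\kappa^{-2}\le\frac{2Ha}{d}\le\varepsilon Ha.\tag{8}$$

Conversely, suppose (7) holds. Linear costs of large slope show that the bins are distinct. For $\kappa\ge2$, take $\xi_v=Ha^2\kappa^{-4}T_\kappa(z_v)$ on the dither range, continued with constant second derivative on each side. This cost is allowed, because $|T_\kappa''|\le\kappa^4$ on $[-1,1]$. By (4), a collision $\kappa l_v\equiv\pm l_i$ causes an error $Ha/\kappa^4$. So $\{\pm l_i\}$ is $d'$-free for $d'=\lceil\varepsilon^{-1/4}\rceil-1$. Theorem 1 gives $N\ge c_{d'}n$, and $\ln\ln d'\sim\ln\ln(1/\varepsilon)$. ∎

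**Remark 2 (Steady-state offset).** Suppose also that $\xi_i''\ge\alpha>0$. By (2), $g_i$ depends only on $u_i$, has slope at least $\alpha$, and vanishes within $a$ of the optimal input. Under (7), any rest point of the loop with $\operatorname{Re}\hat g_i=0$ has $u_i$ within $\varepsilon Ha/\alpha$ of that zero.

We turn to coupled costs. A dense set of dither bins leaves little room for intermodulation products. The next lemma places all of them in a set $R$ of unused residues, which may be a small fraction of the whole. Its proof is a greedy embedding with a reserve, in the spirit of [12].

**Lemma 3 (Guard residues).** Fix integers $d\ge2$ and $h\ge1$, and reals $0<\rho<1$ and $\gamma>1/(h(1-\rho))$. Let $n$ be sufficiently large, let $P\in[\gamma n,2\gamma n]$ be prime, and put
$$D=\Big\lfloor\frac{\ln n}{20\ln(1/\rho)}\Big\rfloor.$$
Let $\mathcal K'\subset\mathbb Z^n$ consist of vectors with $\|\mathbf k\|_1\le d$ and at least two nonzero entries. Suppose each index is in the support of at most $D$ of them. Then there are $R\subset\mathbb Z_P$ and labels $x_1,\dots,x_n\in\mathbb Z_P\setminus R$ such that no label is used more than $h$ times and $\mathbf k\cdot\mathbf x\in R$ for all $\mathbf k\in\mathcal K'$.

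*Proof.* Put $\eta=n^{-1/20}\le\rho^D$ and $M=\lceil\eta^{-1}\ln n\rceil$. Partition $\mathbb Z_P$ into $X_1$ and a reserve $X_2$ of size $\lceil n^{0.99}\rceil$. A *test* is a set $F$ of at most $D$ nonconstant affine maps of $\mathbb Z_P$, none of which is the identity. A residue $x$ *passes* $F$ if $x\notin R$ and $f(x)\in R$ for all $f\in F$.

*Step 1: Choice of $R$.* We claim that $R$ can be chosen with the following property. For $X\in\{X_1,X_2\}$, $1\le m\le M$, and any pairwise disjoint tests $F_1,\dots,F_m$, at least
$$(1-\rho)\big(1-(1-\eta)^m\big)|X|-n^{0.9}\tag{9}$$
points of $X$ pass one or more of these tests.

Put each residue in $R$ independently with probability $\rho$, and fix $X$ and the tests. Distinct affine maps agree at no more than one point. So, for all but $(MD+1)^2=n^{0.1+o(1)}$ values of $x$, the point $x$ and its images under the maps in $\bigcup_sF_s$ are all distinct. Such an $x$ passes some test with probability
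$$(1-\rho)\Big(1-\prod_s\big(1-\rho^{|F_s|}\big)\Big)\ge(1-\rho)\big(1-(1-\eta)^m\big).$$

The maps are bijections, so changing the membership of one residue changes the count by at most $MD+1$. By McDiarmid's inequality [13], the count falls $n^{0.9}/2$ or more below its mean with probability at most
$$\exp\Big(-\frac{n^{1.8}}{2P(MD+1)^2}\Big)=\exp\big(-n^{0.7-o(1)}\big).$$
There are at most $2MP^{2MD}=\exp(n^{0.05+o(1)})$ choices of $X$ and the tests. A union bound proves the claim. Fix such an $R$.

*Step 2: Invariants.* We label one index at a time. Consider the pairs $(\mathbf k,v)$ with $\mathbf k\in\mathcal K'$ and $k_v\ne0$, of which there are at most $nD$. Such a pair is *ready* once every index other than $v$ in the support of $\mathbf k$ is labelled. Its *offset* is then $b(\mathbf k,v)=\sum_{w\ne v}k_wx_w$. We maintain two properties.

- **(A)** All labels lie outside $R$, none is used more than $h$ times, and $\mathbf k\cdot\mathbf x\in R$ whenever the support of $\mathbf k$ is fully labelled.
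- **(B)** No offset is zero, and no residue is the offset of more than $2\sqrt n$ ready pairs.

Initially no pair is ready, so both hold.

Call a residue *heavy* if it is zero or is the offset of at least $\sqrt n$ ready pairs. There are at most $D\sqrt n+1$ heavy residues. Labelling $v$ with $x$ makes at most $dD\le\sqrt n$ new pairs ready. Each new offset is a nonconstant affine function of $x$, since $P>d$. We *exclude* for $v$ those $x$ for which a new offset is a currently heavy residue. This removes at most $dD(D\sqrt n+1)\le n^{0.6}$ values, and every other choice preserves (B).

For an unlabelled $v$, put
$$F_v=\{x\mapsto k_vx+b(\mathbf k,v):\ (\mathbf k,v)\text{ is ready}\}.$$
This is a test, because the offsets are nonzero. A label that passes $F_v$ and has been used fewer than $h$ times preserves (A).

*Step 3: Most indices.* Suppose at least $n^{3/4}$ indices are unlabelled. By (B), each $F_v$ meets the tests of at most $2D\sqrt n$ other indices. Since $M(2D\sqrt n+1)\le n^{3/4}$, we can greedily select $M$ unlabelled indices with pairwise disjoint tests.

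As $(1-\eta)^M\le1/n$, (9) shows that at least $(1-\rho-o(1))\gamma n$ points of $X_1$ pass one of these tests. At most $n/h$ points have already been used $h$ times. At most $Mn^{0.6}=o(n)$ points are excluded for a selected index. Since $(1-\rho)\gamma>1/h$, some point remains. We assign it to a selected index whose test it passes, and repeat.

*Step 4: Remaining indices.* Once fewer than $n^{3/4}$ indices remain, we label them in any order from $X_2$, which is so far unused. By (9) with $m=1$, at least $(1-\rho)n^{0.94}-n^{0.9}$ points of $X_2$ pass the current test. At most $n^{3/4}+n^{0.6}$ of them are used or excluded, so a label is always available. At the end, (A) is the assertion. ∎

**Theorem 3 (Shortest window for networks).** Fix $d,r\ge2$, and consider networks satisfying Assumption 1 with $n\to\infty$ and $\Delta=\Delta(n)$.

(i) If $\Delta=o(\ln n)$, then $N_d(\mathcal E)=(c_d+o(1))n$, uniformly in $\mathcal E$.

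(ii) If $\Delta=O(\ln n)$, then $N_d(\mathcal E)=O(n)$, uniformly in $\mathcal E$.

(iii) If $d\ge3$ and $\Delta/\ln n\to\infty$, then there are networks with only pairwise couplings for which $N_d(\mathcal E)/n\to\infty$.

*Proof.* Separable costs are always included, so $N_d(\mathcal E)\ge c_dn$.

For the upper bounds, fix $B,Q,h$ as in (5). Let $\mathcal K'$ consist of the vectors in $\mathcal K$ with at least two nonzero entries. Each index is in the support of at most $\Delta(2d+1)^r$ of them. In case (i), Lemma 3 therefore applies for every fixed $\rho$. In case (ii), it applies for a fixed $\rho$ close enough to 1. Fix $\gamma>1/(h(1-\rho))$ and let $P$ be the least prime not below $\gamma n$. Then $P\sim\gamma n$, and $P$ is coprime to $Q$ for large $n$.

Let $S^+$ contain one element from each of the $h$ pairs in $S_B$. Choose $s_v\in S^+$ so that indices with equal labels $x_v$ receive different elements. Set $N=QP$ and
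$$l_v\equiv s_v\pmod Q,\qquad l_v\equiv x_v\pmod P.$$

We check (3). If $\mathbf k\in\mathcal K'$, then modulo $P$ the residue $\mathbf k\cdot\mathbf l$ lies in $R$ and $l_i$ does not. Otherwise $\mathbf k=\kappa\mathbf e_v$ with $|\kappa|\le d$. Reducing $\kappa l_v\equiv l_i$ modulo $Q$ forces $\kappa=1$ and $s_v=s_i$. Reducing it modulo $P$ then gives $x_v=x_i$, so $v=i$. By Remark 1 and Lemma 1(a), we have an exact design.

Here $N/n\to Q\gamma$, which proves (ii). The number $Q\gamma$ can be made arbitrarily close to $2/((1-\rho)\mu(B))$. Letting $\rho\to0$ and $\mu(B)\to\delta_d$ proves (i).

For (iii), we may assume $\Delta\le n$. Couple each pair of inputs independently with probability $\Delta/(2n)$. By Chernoff's bound, some input has more than $\Delta$ neighbours with probability at most $ne^{-\Delta/6}\to0$.

Fix a positive integer $C$. Varnavides' theorem [14] gives $c>0$ such that, for large $n$, every $n$-element subset of $\{1,\dots,Cn\}$ contains at least $cn^2$ increasing three-term arithmetic progressions. So each injective assignment of bins from this range has at least $cn^2$ pairs $\{i,v\}$ for which $l_v<l_i$ and $2l_i-l_v$ is an assigned bin. By Lemma 1(c), exactness requires that none of these pairs be coupled. An exact design with $N\le Cn$ therefore exists with probability at most
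$$(Cn)^n\exp(-cn\Delta/2)\to0.$$
Hence the largest value of $N_d(\mathcal E)$ among the allowed pairwise networks eventually exceeds $Cn$, for every $C$. ∎

**Remark 3.** The condition $d\ge3$ in (iii) is necessary. With $N=4n$, the odd bins $1,3,\dots,2n-1$ satisfy (3) for $d=2$ and every network.

The windows constructed above are divisible by all small primes, whereas FFT lengths are often powers of two. Let $\nu_d(N)$ be the largest number of inputs that a window of length $N$ can serve exactly to degree $d$ for separable costs.

**Theorem 4 (Fixed radix).** Fix an integer $b\ge2$, and let $q$ be the least prime not dividing $b$. Then $b^s\ge2(1+\lfloor\log_qd\rfloor)\,\nu_d(b^s)$ for all $s$. As $d\to\infty$,
$$\lim_{s\to\infty}\frac{b^s}{\nu_d(b^s)}\sim2\log_qd.$$

*Proof.* Let $N=b^s$, and take $S$ as in Lemma 1(b). Multiplication by $q$ permutes $\mathbb Z_N$. The sets $q^kS$ with $0\le k\le\lfloor\log_qd\rfloor$ are therefore disjoint and have $2n$ elements each. This proves the inequality. Taking preimages gives $\nu_d(bN)\ge b\nu_d(N)$, so the limit exists.

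For the construction, let $b$ have $w$ distinct prime factors, and let $p_0$ be one of them. Put $A=\lceil\ln\ln d\rceil$ and $M=wA+\lfloor\log_qd\rfloor+1$. We measure angles in full turns.

There is an even Dirichlet character $\chi$ modulo a power of $p_0$ such that the angle of $\chi(p)$ is within $M^{-3}$ of $1/M$ for every prime $p\le d$ other than $p_0$. Indeed, the vectors $(\chi(p))_p$, over all even characters of such moduli, form a subgroup of a torus. If it were not dense, some nonzero integer vector $(z_p)$ would satisfy $\prod\chi(p)^{z_p}=1$ for all these characters. Then $\prod p^{z_p}\equiv\pm1$ modulo every power of $p_0$, contrary to unique factorization.

Take $s$ large. Let $X\subset\mathbb Z_N$ consist of the residues not divisible by $p^{A+1}$ for any $p\mid b$. Then $|X|\ge(1-w2^{-A})N$, and no $x\in X$ satisfies $x=-x$. If $p_0^v$ exactly divides $x\in X$, define
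$$\psi(x)=\chi(x/p_0^v)\,e^{2\pi jv/M}.$$
For large $s$ this is well defined, and $\psi(-x)=\psi(x)$.

Suppose $x,\kappa x\in X$ with $2\le\kappa\le d$. Each prime dividing $b$ occurs at most $A$ times in $\kappa$, and all other primes are at least $q$. Thus $1\le\Omega(\kappa)\le M-1$. The angle of $\psi(\kappa x)/\psi(x)$ differs from $\Omega(\kappa)/M$ by less than $M^{-2}$. Its distance from the integers therefore exceeds $M^{-1}-M^{-2}$.

It follows that the preimage under $\psi$ of any arc of length $M^{-1}-M^{-2}$ is symmetric and $d$-free. Averaging over the position of the arc gives such a set with at least $(M^{-1}-M^{-2})|X|$ elements. Since $M\sim\log_qd$ and $A\to\infty$, the result follows. ∎

Finally, call a design *completely decoupled* if, for arbitrary separable costs, each $\hat g_i$ is unaffected by the local costs $\xi_v$ with $v\ne i$. Let $N_i=N/\gcd(l_i,N)$ be the period of the $i$th sampled dither.

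**Theorem 5 (Complete decoupling).** A design is completely decoupled if and only if $N_i\nmid N_v$ for all $i\ne v$. As $n\to\infty$, the shortest such window has length $n^{(1+o(1))\log_2\ln n}$.

*Proof.* The samples of $\xi_v$ are $N_v$-periodic. Their DFT is supported on the subgroup of $\mathbb Z_N$ of order $N_v$, which contains $l_i$ exactly when $N_i\mid N_v$. This proves sufficiency. If $N_i\mid N_v$, then $l_i\equiv\kappa l_v$ for some $\kappa\ge1$, and (4) exhibits cross-talk.

The periods of a completely decoupled design are $n$ distinct divisors of $N$. Wigert's bound [10, Theorem 317] says that $N$ has at most $2^{(1+o(1))\ln N/\ln\ln N}$ divisors. Since $N\ge n$, we obtain $\ln N\ge(1-o(1))\log_2n\cdot\ln\ln n$.

Conversely, let $m$ be least with $\binom m{\lfloor m/2\rfloor}\ge n$, so that $m\sim\log_2n$. Let $N$ be the product of the first $m$ primes. Take the $N_i$ to be distinct products of $\lfloor m/2\rfloor$ of them, and put $l_i=N/N_i$. No period divides another, and $\ln N\sim m\ln m\sim\log_2n\cdot\ln\ln n$. ∎

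In summary, the number of samples per input in a large sparse network is set by the harmonics alone. It grows like $\sqrt{8\pi\ln\ln d}$, while radix-2 windows need about $2\log_3d$ even without coupling.

## 4 Case Example: Wind farm dither design

The six turbines in [1] are perturbed at bins $6,17,31,39,47,11$ of a 128-point window. Let $v$ and $i$ be the inputs at bins 39 and 11. A cubic term with coefficient $\beta$ in $\xi_v$ adds $\beta a_v^3/(4a_i)$ to $\hat g_i$, by the identity $4\sin^3\theta=3\sin\theta-\sin3\theta$. That design is thus not exact to degree three, even for separable costs.

For separable costs, the shorter window $N=60$ with bins $1,7,11,13,17,19,23,29$ serves eight inputs exactly to degree six. This is Algorithm 1 with $d=6$ and $B=\{1\}$. For costs with bounded Hessian and equal amplitudes, the first inequality of (8) gives
$$|\hat g_i-g_i|\le2\Big(\frac{\pi^2}6\cdot\frac34\cdot\frac89\cdot\frac{24}{25}-1\Big)Ha<0.11\,Ha.$$
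Complete decoupling of six inputs is achieved by $N=210$ with bins $6,10,14,15,21,35$.

To account for wakes, allow arbitrary coupling within each of the two rows of three turbines. Take $N=122$. The table lists the bins and all products $\mathbf k\cdot\mathbf l$ with $\|\mathbf k\|_1=3$ within a row, folded into $[0,61]$.

| Row | Dither bins | Third-order products |
|---|---|---|
| 1 | 1, 13, 47 | 3, 11, 15, 19, 21, 25, 27, 29, 33, 35, 39, 41, 45, 49, 59, 61 |
| 2 | 43, 51, 53 | 7, 15, 17, 23, 25, 27, 31, 33, 35, 37, 41, 45, 49, 55, 59, 61 |

None of these products is a dither bin, and products of even order fall on even bins. The design is therefore exact to degree three for this coupled layout, with a shorter window than the original.

## 5 Conclusion

For fixed polynomial degree and boundedly many inputs per local cost, Theorems 1 and 3 give the asymptotically shortest exact window when each input enters $o(\ln n)$ local costs. They also locate the coupling level beyond which linear windows can fail. Theorems 2, 4 and 5 settle the corresponding questions for separable costs under a Hessian bound with $\varepsilon\ge5/\ln n$, under a fixed radix, and under complete decoupling.

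All results concern sinusoidal dithers, one bin per input, and a constant nominal input. They describe the steady-state estimate and do not address transients. The network construction is asymptotic, and its proof needs very large $n$. The behaviour of $N_d(n)$ when $d$ grows much faster than $\ln n$ remains open.
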